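# How Many Causal Effects Does an Ancestral Instrument Leave Possible? Bounds for Linear Non-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional instrumental variable (IV) identifies a linear causal effect once its conditioning set is known. The ancestral instrument method of Cheng et al. aims to learn this set from data, for a given IV that is a parent or spouse of the treatment. We determine how far this aim can be met in faithful linear non-Gaussian models with parentless latent variables and $p\ge1$ pretreatment covariates besides the IV. We construct $p$ models with the same observed distribution, prescribed distinct nonzero effects, and no valid conditioning set in common between any two. This is the worst case: no distribution is compatible with more than $p$ effects, whereas Gaussian noise allows $2^p$. With at most $\ell\ge1$ latent variables, the worst case lies between $\min\{p,\lfloor\sqrt{\ell+1}\rfloor\}$ and $\min\{p,2\sqrt\ell\}$. If one knows only that some unnamed pretreatment variable is a conditional IV, the worst case is exactly $p+1$.

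## 1 Introduction

Instrumental variables allow the effect of a treatment $W$ on an outcome $Y$ to be estimated despite latent confounding. A proposed instrument $S$ is often valid only after conditioning on suitable covariates [Brito and Pearl, 2002]. For ancestral IVs, these covariates can be found efficiently from the causal directed acyclic graph (DAG) [van der Zander et al., 2015], but that graph is rarely available.

Cheng et al. [2022a] proposed to find them from data. They assume that $S$ is a given ancestral IV, that it is a parent or spouse of $W$, and that all covariates are pretreatment variables. Their method, AIViP, conditions on the possible ancestors of $S$ and $Y$ in a partial ancestral graph (PAG).

A PAG records only conditional independences. In linear models with non-Gaussian noise, the distribution reveals much more, including every ancestral relation among the observed variables [Salehkaleybar et al., 2020]. We ask what a method can achieve when it uses all of this information.

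Two bounds are immediate or known. With $p$ covariates there are $2^p$ conditioning sets, and hence at most $2^p$ possible effects. With $\ell$ latent variables, non-Gaussianity leaves at most $\ell+1$ possible effects [Salehkaleybar et al., 2020]. We reduce $\min\{2^p,\ell+1\}$ to $\min\{p,2\sqrt\ell\}$ and show that this order is optimal.

Our contributions, for the models of Definition 2, are the following.

- For a given ancestral IV that is a parent or spouse of $W$, the maximum number of compatible effects is exactly $p$. With at most $\ell$ latent variables it is $\Theta(\min\{p,\sqrt\ell\})$.
- For a conditional IV whose identity and conditioning set are both unknown, the maximum is exactly $p+1$. An explicit list, with at most one entry per pretreatment variable, contains all the compatible effects.
- Our lower bound applies to every method that uses observational data. In particular, it shows that Theorem 1 of Cheng et al. [2022a] does not hold as stated.

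## 2 Background

### 2.1 Graphical Notation and Definitions

The observed variables are $\mathbf V\cup\{W,Y\}$, where $\mathbf V=\mathbf X\cup\{S\}$, $S\notin\mathbf X$ and $|\mathbf X|=p\ge1$. The finite set of latent variables is $\mathbf U$. We consider DAGs $\mathcal G$ in which latent nodes have no parents, $Y$ has no children, and $W$ has no child other than $Y$. Childless latent nodes are discarded. Deleting $W\to Y$ gives $\mathcal G_{\underline W}$.

We write $An(a)$ and $De(a)$ for the observed ancestors and descendants of $a$, including $a$ if it is observed. A set $B\subseteq\mathbf V$ is *ancestral* if $An(B)=B$. A node of $B$ is *terminal in $B$* if it has no other descendant in $B$.

Two observed nodes are *spouses* if they share a latent parent. The *districts* of $B$ are the connected components of the spouse relation restricted to $B$ [Richardson, 2003]. We call a d-connecting path *open*.

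### 2.2 Instrumental Variables

**Definition 1 (Conditional and ancestral IV).** A set $\mathbf Z\subseteq\mathbf V\setminus\{T\}$ *instrumentalizes* $T\in\mathbf V$ if

1. $T$ and $W$ are d-connected given $\mathbf Z$, and
2. $T$ and $Y$ are d-separated given $\mathbf Z$ in $\mathcal G_{\underline W}$.

If such a set exists, $T$ is a *conditional IV*. It is an *ancestral IV* if the set can be chosen within $An(T)\cup An(Y)$, with ancestors taken in $\mathcal G$.

Condition 1 is the same in $\mathcal G$ and $\mathcal G_{\underline W}$, because $Y$ has no children.

### 2.3 Linear Non-Gaussian Models

Parentless latent variables are the usual canonical form for these models [Hoyer et al., 2008]. All our assumptions refer to the DAG in this form. We write $\sigma_{ab\cdot H}$ for the partial covariance of $a$ and $b$ given $H$.

**Definition 2 (Model).** A *model* consists of a DAG as in Section 2.1 and equations
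$$b=\sum_{a\in Pa(b)}\lambda_{ab}\,a+e_b,\qquad \lambda_{ab}\ne0.$$
The noises are independent, centred and non-Gaussian, with finite positive variances. The model must be *faithful*: $\sigma_{ab\cdot H}\ne0$ whenever $a$ and $b$ are d-connected given $H$, where latent nodes are allowed throughout. Its *effect* $\beta$ is the coefficient of $W$ in the equation for $Y$, or zero if the edge is absent.

If $\mathbf Z$ instrumentalizes $T$, the usual IV formula gives
$$\beta=\sigma_{TY\cdot\mathbf Z}/\sigma_{TW\cdot\mathbf Z}.\tag{1}$$

Solving the equations expresses the observed vector as $\sum_a c_ae_a$. A *column* is a nonzero multiple of some $c_a$. The next lemma is known [Eriksson and Koivunen, 2004; Salehkaleybar et al., 2020], and Appendix A derives it in our notation.

**Lemma 1.** The support of $c_a$ is $De(a)$. Models with the same observed distribution have the same columns and the same ancestral relations among observed nodes.

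An observed node $v$ *leads* a column $c$ if $c(v)=1$ and $c$ vanishes outside $De(v)$. Thus $v$ leads $c_v$, but it may lead other columns too. We put $\pi(c)=(c(W),c(Y))$. The *slope* of a nonzero vector $(w,y)$ is $y/w$, or $\infty$ if $w=0$.

## 3 Bounding the Number of Compatible Effects

### 3.1 Problem Setting

For an observed distribution $P$, we define two sets of effects.

- $\mathcal E_{\rm adj}(P)$ consists of the effects of the models that generate $P$ and in which $S$ is an ancestral IV and a parent or spouse of $W$. This is the knowledge about $S$ assumed by Cheng et al. [2022a].
- $\mathcal E_{\rm any}(P)$ consists of the effects of the models that generate $P$ and have some conditional IV in $\mathbf V$.

The competing models may have different DAGs and any number of latent variables. The proofs for this section are in Appendix B.

### 3.2 Representing a Conditional IV by an Ancestral Set

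Fix a model, an ancestral set $B$ and a node $T\in B$. Let $R(T,B)$ be the union of the districts of $B$ that contain $T$ or a child of $T$. The *drivers* of $(T,B)$ are $T$ and the latent parents of nodes in $R(T,B)$. A driver *feeds* $t\in\{W,Y\}$ if it has a directed path to $t$ in $\mathcal G_{\underline W}$ whose interior nodes all lie in $\mathbf V\setminus B$.

**Lemma 2.** In $\mathcal G_{\underline W}$, the nodes $T$ and $t\in\{W,Y\}$ are d-connected given $B\setminus\{T\}$ if and only if some driver feeds $t$.

We call $(T,B)$ a *design* if $B$ is ancestral, $T\in B$, and $B\setminus\{T\}$ instrumentalizes $T$. The following is a variant of the reduction from conditional to ancestral IVs of van der Zander et al. [2015].

**Lemma 3.** A model with a conditional IV has a design.

### 3.3 A List of Effects for an Unknown Conditional IV

For $x\in\mathbf V$, let $\Pi(x)=\{\pi(c):x\text{ leads }c\}$. We call $x$

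- *null* if $\Pi(x)=\{0\}$,
- *rigid* if $\Pi(x)$ is a single nonzero point, and
- *split* if $|\Pi(x)|\ge2$.

By Lemma 1, these types depend only on $P$, and a null node is an ancestor of neither $W$ nor $Y$.

> **Algorithm 1: Candidate effects**
>
> **Input:** the columns, up to scale, and the observed covariance matrix.
>
> 1. Find the ancestral relations: $u\in An(v)$ exactly when every column that is nonzero at $u$ is nonzero at $v$.
> 2. Let $C$ be the set of ancestors of rigid nodes.
> 3. If $x$ is terminal in $C$, and hence rigid, let $\varphi(x)$ be the slope of its point.
> 4. If $x\notin C$ is split, choose two distinct points of $\Pi(x)$ and let $\varphi(x)$ be the slope of their difference.
> 5. For every other $x\in\mathbf V$, let $\varphi(x)=\sigma_{xY\cdot\mathbf Z}/\sigma_{xW\cdot\mathbf Z}$, where $\mathbf Z=(C\cup An(x))\setminus\{x\}$.
> 6. Return the values $\varphi(x)$ that are defined and finite.

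**Theorem 1.** If $P$ is generated by a model, the output of Algorithm 1 contains $\mathcal E_{\rm any}(P)$. In particular, $|\mathcal E_{\rm any}(P)|\le p+1$.

The algorithm uses polynomially many arithmetic operations on population quantities. Its list may also contain values that are not compatible with $P$.

### 3.4 A Given Ancestral IV That Is a Parent or Spouse of the Treatment

Take distinct $\beta_1,\dots,\beta_k\in\mathcal E_{\rm adj}(P)$, with $k\ge2$, and choose a model witnessing each. In model $m$, let $A_m$ consist of the nodes of $\mathbf V$ that are ancestors of $S$ or $Y$ in $\mathcal G_{\underline W}$. Put $R_m=R(S,A_m)$.

**Lemma 4.**

(a) $R_a\not\subseteq A_b$ whenever $a\ne b$.

(b) Any three distinct indices can be labelled $a,b,c$ so that $R_a\not\subseteq A_b\cup A_c$.

Let $D$ be the set of nodes that belong to some $A_m$ but lie outside at least two of these sets. The next lemma attaches a single effect to each such node.

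**Lemma 5.** There is a function $\tau:D\to\mathbb R\cup\{\infty\}$ with the following property. If $v\in R_a\setminus(A_b\cup A_c)$ with $b\ne c$, then some $v^*\in R_a\setminus(A_b\cup A_c)$ has $\tau(v^*)=\beta_a$. Moreover, a node of $D$ that lies outside $n$ of the sets $A_m$ leads at least $n$ distinct columns.

Combining Lemma 5 with Lemma 4(a) forces many covariates. Combining it with Lemma 4(b) forces many latent variables.

**Theorem 2.** If $P$ is generated by a model with at most $\ell$ latent variables, where $\ell\ge1$, then
$$|\mathcal E_{\rm adj}(P)|\le\min\{p,\,2\sqrt\ell\}.$$

## 4 Lower Bound Constructions

The models in Theorems 3 and 4 are faithful both in the sense of Definition 2 and in the sense of conditional independence. Each contains $W\to Y$ and a latent common parent of $W$ and $Y$. The proofs are in Appendix C.

### 4.1 An Instrument That Is a Parent of the Treatment

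**Theorem 3.** Let $k\ge2$, and let $\beta_1,\dots,\beta_k$ be distinct nonzero numbers. There are $k$ models with covariates $X_1,\dots,X_k$, each with $k^2-1$ latent variables, that have the same observed distribution. In model $m$, the effect is $\beta_m$, the node $S$ is an ancestral IV and a parent of $W$, and $\{X_m\}$ is the only set that instrumentalizes $S$.

At any sample size, a procedure that selects a conditioning set therefore succeeds with probability at most $1/k$ in one of these models.

Every $X_i$ in the construction is an ancestor of $Y$. The possible-ancestor set in Theorem 1 of Cheng et al. [2022a] thus contains all the covariates. It violates condition 2 of Definition 1 in all $k$ models, even when the PAG is known exactly.

**Corollary 1.** For $p,\ell\ge1$, let $N(p,\ell)$ be the maximum of $|\mathcal E_{\rm adj}(P)|$ over distributions generated by models with at most $\ell$ latent variables. Then
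$$\min\{p,\lfloor\sqrt{\ell+1}\rfloor\}\le N(p,\ell)\le\min\{p,2\sqrt\ell\}.$$
In particular, $N(p,\ell)=p$ whenever $\ell\ge p^2-1$.

### 4.2 An Instrument That Is Neither a Parent nor a Spouse

**Theorem 4.** Let $0<\beta_1<\dots<\beta_{p+1}$. There are $p+1$ models with $p$ covariates, each with $2p$ latent variables, that have the same observed distribution and these respective effects. The same node $S$ is an ancestral IV in all of them.

Thus Theorem 1 is tight even when the instrument is given. Both bounds of Theorem 2 fail in general without the parent-or-spouse assumption.

### 4.3 Comparison with Gaussian Noise

The following elementary observation shows that non-Gaussianity cannot be dropped.

**Proposition 1.** Replace non-Gaussian by Gaussian noise in Definition 2. For almost every positive definite covariance matrix, the centred Gaussian distribution $P$ then has $|\mathcal E_{\rm adj}(P)|=2^p$.

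## 5 Related Work

When the graph is known, conditional IVs can be characterized and searched for graphically [Brito and Pearl, 2002; van der Zander et al., 2015; Henckel et al., 2022]. Cheng et al. [2022a] posed the problem of learning the conditioning set of a given IV from data. Cheng et al. [2022b] use the same possible-ancestor set to search for pairs of IVs. Our bounds assume only one IV.

The closest results are those of Hoyer et al. [2008] and Salehkaleybar et al. [2020]. They describe equivalent non-Gaussian models by exchanging a variable's noise with a latent variable that has the same observed descendants. Our constructions use this exchange. Their count of possible effects is unbounded for a fixed number of observed variables. We bound how many of those effects remain compatible with an IV.

Tramontano et al. [2024] characterize generic identifiability with a known or unknown graph, and Tramontano et al. [2025] give cumulant-based identification results for IV graphs. Our question concerns the worst case over faithful models when only the existence of an IV is known. Our examples have algebraically related coefficients, so they do not conflict with generic identification results.

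Silva and Shimizu [2017] combine tetrad constraints with non-Gaussianity to search for pairs of conditional IVs, and describe structures that their tests cannot distinguish. Delbianco [2026] tests the exclusion restriction of one instrument with fourth-order cumulants. We know of no earlier bound on the number of compatible effects that is polynomial in $p$ alone or sublinear in $\ell$.

## 6 Conclusion

In faithful linear non-Gaussian models with parentless latent variables and pretreatment covariates, a given ancestral IV need not determine its conditioning set, the effect, or the sign of the effect. The worst-case ambiguity is exactly $p$ effects when the IV is a parent or spouse of the treatment, and exactly $p+1$ for an arbitrary or unnamed conditional IV. In the first setting, $k\ge2$ competing effects need at least $k^2/4$ latent variables, and $k^2-1$ suffice. The exact constant and finite-sample estimation of the list remain open.

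# Appendix

## A Background

We use two published results.

**Moralization** [Lauritzen et al., 1990]. A set $H$ d-separates $a$ and $b$ exactly when it separates them in the moral graph of all ancestors, observed or latent, of $\{a,b\}\cup H$.

**Uniqueness of columns** [Kagan et al., 1973, Chapter 10; Eriksson and Koivunen, 2004]. Suppose that two finite sums $\sum_i u_i\xi_i$ and $\sum_jv_j\eta_j$ have the same distribution. Suppose that in each sum the vectors are nonzero and pairwise non-proportional, and the scalar variables are independent and nondegenerate. If $\xi_i$ is non-Gaussian, then $u_i$ is proportional to some $v_j$.

We also use two direct consequences of Definition 2.

**(F)** Let $H$ be a set of nodes closed under taking parents, with $a\in H$ and $b\notin H$. Substitution gives $b=\sum_{h\in H}\alpha_hh+r$, where $r$ involves only noises of nodes outside $H$. If some directed path from $a$ to $b$ meets $H$ only at $a$, then $\alpha_a\ne0$. Indeed, that path is open given $H\setminus\{a\}$, whereas $\alpha_a=0$ would make the partial covariance zero.

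**(R)** For an observed node $v$, define the linear functional
$$\rho_v(u)=u(v)-\sum_{a\in Pa(v)\setminus\mathbf U}\lambda_{av}u(a).$$
Then $\rho_v(c_a)$ is $1$ if $a=v$, is $\lambda_{av}$ if $a$ is a latent parent of $v$, and is zero otherwise. If $v$ leads $c$, then $\rho_v(c)=1$. Hence $c$ is a multiple of $c_v$ or of $c_L$ for a latent parent $L$ of $v$.

**Proof of Lemma 1.** Applying (F) to the set of all ancestors of $a$ gives the support of $c_a$. Merge noises whose columns are proportional. Each merged noise is non-Gaussian, because by Cramér's theorem a Gaussian sum of independent variables has Gaussian summands. Uniqueness of columns now applies in both directions.

If $u\in An(v)$, every column nonzero at $u$ is nonzero at $v$. The converse follows by considering $c_u$. So the columns determine the ancestral relations. ∎

## B Bounding the Number of Compatible Effects

### B.1 Representing a Conditional IV by an Ancestral Set

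**Proof of Lemma 2.** Consider a path from $T$ to $t$ that is open given $B\setminus\{T\}$. Since $B$ is ancestral and latent nodes have no parents, its colliders are exactly its interior nodes in $B$.

Let $a$ be the node from which the path first leaves $B\cup\mathbf U$. This set is closed under parents, so the path leaves along an edge out of $a$. It then remains directed and outside the set until it reaches $t$. As $a$ is not a collider, it is $T$ or latent.

If $a$ is latent, the part from $T$ to $a$ alternates between $B$ and $\mathbf U$, apart from a possible first edge from $T$ to a child. Its observed nodes therefore lie in $R(T,B)$. In either case $a$ is a driver that feeds $t$.

Conversely, a feeding path from $T$ is open. For a latent driver $a$, take a shortest path alternating between $B$ and $\mathbf U$ that starts at $T$ or at a child of $T$ in $B$ and ends at $a$. Prefix the edge from $T$ if necessary, and append the feeding path. The resulting path is open. ∎

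**Proof of Lemma 3.** Choose $T$ and an instrumentalizing set $\mathbf Z$ with $B=\mathbf Z\cup\{T\}$ as large as possible. Suppose that $x\in An(B)\setminus B$.

Let $M$ be the moral graph of the ancestors of $B\cup\{Y\}$ in $\mathcal G_{\underline W}$. Adding $x$ to $B$ does not change $M$. Since $\mathbf Z$ separates $T$ and $Y$ in $M$, so does $\mathbf Z\cup\{x\}$. By maximality, $\mathbf Z\cup\{x\}$ must d-separate $T$ and $W$. Hence a path from $T$ to $W$ that is open given $\mathbf Z$ has $x$ as a non-collider.

The first part of this path d-connects $T$ and $x$ given $\mathbf Z$, so $\mathbf Z$ does not separate them in $M$. It follows that $\mathbf Z$, and therefore $B$, separates $x$ and $Y$ in $M$. The second part runs from $x$ to $W$, avoids $T$, and is open given $B$. Thus $B$ instrumentalizes $x$, contradicting maximality. ∎

### B.2 A List of Effects for an Unknown Conditional IV

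**Proof of Theorem 1.** Fix a model that generates $P$, has a conditional IV, and has effect $\beta$. We begin with two observations.

*(I) Let $B$ and $B\cup\{x\}$ be ancestral, with $T\in B$ and $x\notin B$. If no driver of $(T,B)$ is a parent of $x$, then $(T,B)$ is a design exactly when $(T,B\cup\{x\})$ is.*

The hypothesis is equivalent to $x\notin R(T,B\cup\{x\})$, and it implies that the two pairs have the same drivers. All parents of $x$ lie in $B\cup\mathbf U$, so a feeding path could visit $x$ only immediately after its driver. The two pairs therefore have the same feeding paths, and Lemma 2 applies.

*(II) Let $(T,B)$ be a design, and let $x\in R(T,B)$ be terminal in $B$. Then $\Pi(x)$ lies on a line of slope $\beta$. If $x=T$, this line passes through the origin.*

Substitute the equations of $\mathbf V\setminus B$ to write
$$Y-\beta W=\sum_{b\in B}\gamma_bb+r.$$
By Lemma 2, $\gamma_T=0$ and $r$ involves no latent driver. It also does not involve $e_x$. If $x$ leads $c$, then by (R), $c$ is proportional to the column of $x$ or of a latent driver. Comparing coefficients of that noise gives
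$$c(Y)-\beta c(W)=\sum_{b\in B}\gamma_bc(b)=\gamma_x.$$
This proves (II).

Assume now that $\beta$ is not produced in line 3 or 4 of Algorithm 1. We show that it is produced in line 5.

*Shrinking the design.* By Lemma 3, we may choose a design $(T,B)$ with $|B|$ minimal. Subject to this, minimize the length of a shortest open path from $T$ to $W$. Let $x\notin C$ be terminal in $B$. By (I) and minimality, $x\in R(T,B)$. If $x$ were split, (II) would give $\varphi(x)=\beta$ in line 4. Rigid nodes lie in $C$, so $x$ is null.

Suppose that $x\ne T$. Deleting $x$ from $B$ creates no driver. It also creates no feeding path, because $x$ is not an ancestor of $W$ or $Y$. Thus condition 2 of Definition 1 is preserved, and by minimality condition 1 is lost. The colliders of an open path from $T$ to $W$ all lie in $B$, so a path avoiding $x$ would remain open. Hence the shortest open path visits $x$.

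Its part from $x$ to $W$ is open given $B\setminus\{x\}$. Also, $R(x,B)$ is the district of $x$, which is contained in $R(T,B)$, and $x$ does not feed $Y$. So $(x,B)$ is a design with a shorter open path, a contradiction.

Every terminal node of $B$ therefore lies in $C$, or equals $T$ and is null. Consequently $B\subseteq C\cup An(T)$, and $T$ is in $C$ or is null.

*Enlarging the design.* While $C\not\subseteq B$, choose $x\in C\setminus B$ such that $B\cup\{x\}$ is ancestral. Suppose that a driver is a parent of $x$, and let $x'\in De(x)$ be terminal in $C$. All descendants of $x$ lie outside $B$. Since the driver does not feed $Y$, the node $x'$ is not an ancestor of $Y$ in $\mathcal G_{\underline W}$. Hence $c_{x'}(Y)=\beta c_{x'}(W)$, and line 3 gives $\varphi(x')=\beta$, contrary to assumption. So (I) allows us to add $x$.

We arrive at the design $(T,C\cup An(T))$. If $T$ were terminal in $C$, (II) would give $\varphi(T)=\beta$ in line 3. Thus $T$ is handled in line 5, and (1) gives $\varphi(T)=\beta$. ∎

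### B.3 A Given Ancestral IV That Is a Parent or Spouse of the Treatment

Superscripts indicate the model. By Lemma 1, we may fix one topological order of the observed nodes for all $k$ models.

In model $m$, the set $A_m\setminus\{S\}$ d-separates $S$ and $Y$ in $\mathcal G_{\underline W}$. To see this, restrict a separating set to the moral graph of the ancestors of $S$ and $Y$, and then enlarge it to $A_m\setminus\{S\}$. By Lemma 2, no driver of $(S,A_m)$ is a parent of $Y$.

Define the linear space
$$K_m=\{u:\rho^m_v(u)=0\text{ for all }v\in(A_m\setminus R_m)\cup\{Y\}\}.$$
It has four properties.

**(K1)** *A column $c$ lies in $K_m$ if $\rho_v^m(c)\ne0$ for some $v\in R_m$, and in particular if a node of $R_m$ leads it. Also, $c_v^m\in K_m$ for $v\in\mathbf V\setminus A_m$.*

A latent driver has no child in $(A_m\setminus R_m)\cup\{Y\}$, so both statements follow from (R).

**(K2)** *Let $u\in K_m$ and $v\in A_m$. If $u(v)\ne0$ and $u$ vanishes on $An(v)\setminus\{v,S\}$, then $v\in R_m$.*

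Otherwise $v$ is not a child of $S$, and $0=\rho_v^m(u)=u(v)$.

**(K3)** *If $u\in K_m$ vanishes on $A_m\setminus\{S\}$, then $u(Y)=\beta_mu(W)$.*

This is the equation $\rho_Y^m(u)=0$, since all parents of $Y$ in $\mathbf V$ lie in $A_m\setminus\{S\}$.

**(K4)** *If $L$ is a latent parent of $S$ in model $a$, then $c_L^a\in K_m$ for every $m$.*

Restrict all vectors to $B=An(S)$, and let $\Delta\subseteq R_m$ be the district of $S$ in $B$ in model $m$. The functionals $\rho_b^m$, $b\in B$, are coordinates on $\mathbb R^B$. Write $\mathbb R^B=E\oplus E'$, where in these coordinates $E$ is supported on $\Delta$ and $E'$ on $B\setminus\Delta$. By (R), every restricted column lies in $E$ or $E'$.

In particular, this holds for the basis $c_b^a$, $b\in B$, so its members in $E'$ span $E'$. The vector $c_S^a$ restricts to the unit vector at $S$, which lies in $E$. Its coefficient in the expansion of $c_L^a$ is $\rho_S^a(c_L^a)\ne0$. Hence $c_L^a\notin E'$, and (K1) applies.

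**Elimination.** For a set $I$ of at least two indices, put $Q=\bigcup_{m\in I}A_m$ and $K=\bigcap_{m\in I}K_m$. Call $v\in Q\setminus\{S\}$ a *pivot* if $v\in R_m$ for every $m\in I$ with $v\in A_m$.

For $u\in K$, the first node $v\in Q\setminus\{S\}$ with $u(v)\ne0$ is a pivot, by (K2). If $v$ leads some $c\in K$, replace $u$ by $u-u(v)c$. This clears coordinate $v$ and changes only coordinates in $De(v)$. If every pivot encountered can be cleared, the final vector vanishes on $Q\setminus\{S\}$. It also vanishes at $W$ and $Y$, by (K3) for two distinct effects.

**Proof of Lemma 4.** Let $I$ be the pair or triple in question, relabelled so that $1\in I$. In model 1, expand $W$ over $Q\cup\mathbf U$ as in (F), with coefficients $\alpha_h$. Set
$$g(u)=u(W)-\sum_{q\in Q}\alpha_qu(q).$$
Then $g(c_q^1)=0$ for $q\in Q$, and $g(c_L^1)=\alpha_L$ for latent $L$.

*Claim: some pivot leads no column in $K\cap\ker g$.*

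Otherwise elimination can always be completed without changing the value of $g$. Start from $c_S^1\in K$. Only proper descendants of $S$ are cleared, so the final vector has $u(S)=1$. Hence $0=g(u)=-\alpha_S$.

Next let $L$ be any latent parent of $S$ in model 1, and start from $c_L^1$, which lies in $K$ by (K4). The final vector gives $\alpha_L=g(u)=-\alpha_Su(S)=0$.

But $S$ is a parent or spouse of $W$. By (F), either $\alpha_S\ne0$ or $\alpha_L\ne0$ for some such $L$. This proves the claim.

(a) Suppose that $R_1\subseteq A_2$, and take $I=\{1,2\}$. Every pivot $v$ lies in $A_2$, and hence in $R_2$. It also lies in $R_1$ or outside $A_1$. By (K1), $c_v^1\in K\cap\ker g$, contradicting the claim.

(b) Suppose that the assertion fails for $I=\{1,2,3\}$. Then a node in one of $R_1,R_2,R_3$ belongs to at least two of $A_1,A_2,A_3$.

Let $v$ be a pivot. If $v\in A_2\cap A_3$, then $c_v^1\in K\cap\ker g$ by (K1). Otherwise, after exchanging 2 and 3 if necessary, $v\in R_1\cap R_3$ and $v\notin A_2$. Then $c_v^2\in K$ by (K1). We show that $g(c_v^2)=0$.

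Apply elimination to $c_v^2$ for the pair $\{1,3\}$, keeping the same functional $g$. All vectors remain supported on $De(v)$, which is disjoint from $A_2$. Each pivot $v'$ encountered lies in $R_1\cup R_3$ and outside $A_2$. It therefore lies in $A_1\cap A_3$, and hence in $R_1\cap R_3$. We can clear it with $c_{v'}^1$, which does not change $g$.

The final vector vanishes at $W$, on $(A_1\cup A_3)\setminus\{S\}$, and on $A_2$, which contains $S$. Thus $g(c_v^2)=0$. Every pivot for $I$ now leads a column in $K\cap\ker g$, contradicting the claim. ∎

**Proof of Lemma 5.** A node $v\in D$ is not an ancestor of $S$, because $An(S)$ is contained in every $A_m$. It is therefore an ancestor of $Y$, in all the models. If $v\notin A_b$, then Lemma 1, (K1) and (K3) show that $\pi(c_v^b)$ is a nonzero multiple of $(1,\beta_b)$. These points differ for different $b$, which proves the last assertion.

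For each $v\in D$, fix two such indices $i,j$, and let $\tau(v)$ be the slope of $\pi(c_v^i-c_v^j)$.

Given $v\in R_a\setminus(A_b\cup A_c)$, let $v^*$ be the last node of $De(v)\cap R_a$. It also lies outside $A_b\cup A_c$, so $v^*\in D$. Let $u$ be the difference of columns that defines $\tau(v^*)$. By (K1), $u\in K_a$, and $u$ is supported on proper descendants of $v^*$.

If $u$ were nonzero on $A_a$, its first nonzero coordinate there would lie in $R_a$ by (K2), contradicting the choice of $v^*$. So (K3) applies, and $\tau(v^*)=\beta_a$. ∎

**Proof of Theorem 2.** It suffices to consider $k\ge2$ distinct effects.

*Covariates.* If every $R_a$ meets $D$, Lemma 5 shows that $\tau$ takes at least $k$ values on $D\subseteq\mathbf X$. Hence $k\le p$.

Otherwise some $R_a$ is disjoint from $D$. By Lemma 4(a), choose $v_b\in R_a\setminus A_b$ for each $b\ne a$. Since $v_b\notin D$, it lies outside $A_b$ only, so these $k-1$ nodes are distinct. Lemma 4(a), with the roles reversed, also gives a node outside $A_a$, which differs from all of them. None of these $k$ nodes is $S$, so again $k\le p$.

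*Latent variables.* For distinct indices, draw an arc $a\to b$ if some $v\in D\setminus A_b$ has $\tau(v)=\beta_a$. By Lemmas 4(b) and 5, every triple of indices contains two arcs with a common tail. The pairs joined by no arc therefore form a matching. So there are at least $\binom k2-\frac k2=\frac{k(k-2)}2$ arcs.

For $v\in D$, let $n_v\ge2$ be the number of indices $b$ with $v\notin A_b$. Each such pair $(v,b)$ accounts for at most one arc. Thus
$$\sum_{v\in D}(n_v-1)\ge\frac12\sum_{v\in D}n_v\ge\frac{k(k-2)}4.$$

Each $v\in D$ leads at least $n_v$ columns. The node $W$ leads the $k$ distinct columns $c_W^m$, and every other observed node leads at least one. All these columns are pairwise non-proportional. A model with at most $\ell$ latent variables has at most $p+3+\ell$ columns up to scale. Therefore
$$\ell\ge(k-1)+\frac{k(k-2)}4\ge\frac{k^2}4.\qquad∎$$

## C Lower Bound Constructions

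### C.1 Faithfulness

For a set $H$ of nodes, let $t_H(a,b)$ be the sum of the coefficient products over the directed paths from $a$ to $b$ with no interior node in $H$. Call the coefficients *non-cancelling* if, for all $a$, $b$ and $H$, this sum is nonzero whenever such a path exists.

**Lemma 6.** Suppose that finitely many acyclic linear systems are built from the same independent noises and have non-cancelling coefficients. Then the noises can be given non-Gaussian laws that make all the systems faithful, both for partial covariances and for conditional independence.

**Proof.** Fix one system and nodes $a,b$ that are d-connected given $H$. Let $n$ collect the noises of $H$ and $e$ the other noises, with diagonal covariance matrices $\Psi$ and $\Omega$.

By triangular substitution, the variables in $H$ span the same linear space as the entries of $Me+n$, for a matrix $M$. Modulo this space, $a=f^\top e$ and $b=h^\top e$. The entries of $M,f,h$ are path sums $t_H$, with trivial paths given weight one. Hence, for small $\Omega$,
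$$\sigma_{ab\cdot H}=f^\top(\Omega^{-1}+M^\top\Psi^{-1}M)^{-1}h=\sum_{r\ge0}(-1)^rf^\top\Omega\,(M^\top\Psi^{-1}M\Omega)^rh.$$

Form a bipartite graph between the entries of $e$ and the nodes of $H\cup\{a,b\}$, with an edge for each nonzero entry of $M,f,h$. By d-connection, the DAG has a walk from $a$ to $b$ with all colliders in $H$ and all non-colliders outside $H$. Cut it at its colliders and take the source node of each segment. By non-cancellation, this gives a walk from $a$ to $b$ in the bipartite graph.

Take a shortest such path, $a,x_0,z_1,x_1,\dots,z_r,x_r,b$. The monomial $\prod_i\Omega_{x_i}\prod_j\Psi_{z_j}^{-1}$ arises from this path alone, because distances from $a$ determine the order of the vertices on a shortest path. Its coefficient is therefore nonzero. So $\sigma_{ab\cdot H}$ is a nonzero rational function of the variances. Choose positive variances at which none of these finitely many functions vanishes.

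Give each noise the law of $\sqrt{1-\delta^2}\,\xi+\delta\eta$, scaled to its chosen variance, where $\xi$ is standard normal and $\eta$ is an independent uniform sign. For $0<\delta<1$ this law has a nonzero fourth cumulant. As $\delta\to0$, the continuous densities of all subvectors converge pointwise to Gaussian densities. For each d-connection, the conditional independence factorization fails at some point in the Gaussian limit. It therefore fails for all sufficiently small $\delta$. ∎

### C.2 An Instrument That Is a Parent of the Treatment

**Proof of Theorem 3.** With parameters $z,t$ to be chosen, define vectors in $\mathbb R^2$ by
$$d_i=(1,\beta_i),\qquad s=(1,z),\qquad q_{ii}=s+td_i,\qquad q_{ij}=\frac{z-\beta_i}{\beta_j-\beta_i}\,d_j\quad(i\ne j).$$
For $i\ne j$ we have $q_{ij}+q_{ji}=s$. Hence all the points $q_{i1},\dots,q_{ik}$ lie on the line $s+\mathbb Rd_i$.

Choose $z,t$ so that

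1. for each $i$, the points $q_{i1},\dots,q_{ik}$ are distinct and have no zero coordinate, and
2. for each $m$ and each $J\subseteq\{1,\dots,k\}$, the vector $s-\sum_{i\in J}q_{im}$ has no zero coordinate.

Generic values work. For the first condition, take $z\notin\{\beta_1,\dots,\beta_k\}$ and avoid finitely many $t$. For the second, each coordinate is a nonzero polynomial in $z,t$:

- If $m\in J$, the coefficient of $t$ is $-d_m$.
- If $J=\{i\}$ with $i\ne m$, the vector is $q_{mi}$.
- In the remaining cases, its value at $z=\beta_m$ is $(1-|J|)d_m$, with $|J|\ne1$.

*The distribution.* From independent noises $e_S,e_Y,N_{ij},U_j$, where $1\le i,j\le k$, define
$$S=e_S,\qquad X_i=S+\sum_jN_{ij},\qquad (W,Y)=sS+\sum_{i,j}q_{ij}N_{ij}+\sum_jd_jU_j+(0,e_Y).$$

*Model $m$.* Use $N_{im}$ as the noise of $X_i$ and $U_m$ as the noise of $W$. The variables $N_{ij}$ and $U_j$ with $j\ne m$ are the $k^2-1$ latent nodes. Eliminating the $N_{im}$ gives
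$$(W,Y)=\Big(s-\sum_iq_{im}\Big)S+\sum_iq_{im}X_i+\sum_i\sum_{j\ne m}(q_{ij}-q_{im})N_{ij}+\sum_jd_jU_j+(0,e_Y).\tag{2}$$
The first coordinate is the structural equation for $W$. In it, $S$ and all the $X_i$ have nonzero coefficients.

Put $f(w,y)=y-\beta_mw$. Then $f(q_{im})=0$ for $i\ne m$, and $f(q_{mj})=f(s)=z-\beta_m$ for all $j$. Applying $f$ to (2) gives the structural equation
$$Y=\beta_mW+(z-\beta_m)X_m+\sum_{i\ne m}\sum_{j\ne m}f(q_{ij}-q_{im})N_{ij}+\sum_{j\ne m}(\beta_j-\beta_m)U_j+e_Y.$$
All its displayed coefficients are nonzero, because $q_{ij}-q_{im}$ is a nonzero multiple of $d_i$. By construction, the observed distribution does not depend on $m$.

*The conditioning set.* For $B=\{S,X_m\}$, the drivers are $S$ and the $N_{mj}$ with $j\ne m$. None is a parent of $Y$, and no $X_i$ with $i\ne m$ is an ancestor of $Y$ in $\mathcal G_{\underline W}$. By Lemma 2 and the edge $S\to W$, the set $\{X_m\}\subseteq An(Y)$ instrumentalizes $S$.

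Every instrumentalizing set must contain $X_m$, because of the path $S\to X_m\to Y$. It must omit each other $X_i$, because of the path $S\to X_i\leftarrow N_{ii}\to Y$.

*Non-cancellation.* Only paths into $W$ or $Y$ can cancel. If $W\in H$, each node has at most one path to $Y$ counted by $t_H$. For paths into $W$, and for paths into $Y$ when $W\notin H$, the sums are the respective coordinates of the following vectors.

| Starting node | Path sums into $(W,Y)$ |
|---|---|
| $S$ | $s-\sum_{i:X_i\in H}q_{im}$ |
| $X_i$ | $q_{im}$ |
| latent $N_{ij}$, with $X_i\notin H$ | $q_{ij}$ |
| latent $N_{ij}$, with $X_i\in H$ | $q_{ij}-q_{im}$ |
| latent $U_j$ | $d_j$ |

No coordinate is zero, and the edge $W\to Y$ has coefficient $\beta_m\ne0$. Lemma 6 completes the proof. ∎

**Proof of Corollary 1.** The upper bound is Theorem 2. For the lower bound, put $k=\min\{p,\lfloor\sqrt{\ell+1}\rfloor\}$. Use Theorem 3 if $k\ge2$, and the standard IV graph if $k=1$. Add isolated covariates until there are $p$. ∎

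### C.3 An Instrument That Is Neither a Parent nor a Spouse

**Proof of Theorem 4.** Put $d_i=(1,\beta_i)$. Let $S$, $L_1,\dots,L_p$, $U_1,\dots,U_{p+1}$, $e_1,\dots,e_p$ and $e_Y$ be independent. Use the abbreviations $L_0=S$ and $X_{p+1}=L_p$, and define
$$X_i=L_{i-1}+L_i+e_i\quad(1\le i\le p),\qquad (W,Y)=\sum_{i=1}^{p+1}d_i(X_i+U_i)+(0,e_Y).$$

In model $m$, the noise of $W$ is $U_m$. The $2p$ latent nodes are $L_1,\dots,L_p$ and the other $U_i$. The equation for $W$ is the first coordinate above, and
$$Y=\beta_mW+\sum_{i\ne m}(\beta_i-\beta_m)(X_i+U_i)+e_Y.$$

Condition on $\{X_1,\dots,X_p\}\setminus\{X_m\}$, a subset of $An(Y)$. In $\mathcal G_{\underline W}$, an open path from $S$ must follow
$$S\to X_1\leftarrow L_1\to X_2\leftarrow\cdots$$
until it reaches $X_m$. From there it can continue only to $W$, where it stops. Thus $S$ is an ancestral IV.

Paths that do not end at $Y$ have weight one, so they cannot cancel. Now fix $H$ and a starting node other than $W$. Its paths into $\{W,Y\}$ enter that set from nodes $X_i$ or $U_i$ whose indices form a subset $J$ of two consecutive integers. Each of these nodes is reached by one path of weight one.

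The path sum into $Y$ is $\sum_{i\in J}\beta_i$ if $W\notin H$, and $\sum_{i\in J}(\beta_i-\beta_m)$ if $W\in H$. The $\beta_i$ are positive and increasing, so the first sum vanishes only for $J=\emptyset$ and the second only for $J\subseteq\{m\}$. In those cases there is no path. Lemma 6 applies. ∎

### C.4 Comparison with Gaussian Noise

**Proof of Proposition 1.** Fix $\mathbf Z\subseteq\mathbf X$ and a covariance matrix $\Sigma$ with $\sigma_{SW\cdot\mathbf Z}\ne0$. Fit a complete DAG in the order $S,\mathbf Z,\mathbf X\setminus\mathbf Z,W$, with uncorrelated residuals $r_x$. Define $\beta$ by (1) with $T=S$, and let $r_Y$ be the residual of $Y-\beta W$ on $\mathbf Z$. It is uncorrelated with $S$ and $\mathbf Z$. Give $Y$ the observed parents $W$ and $\mathbf Z$, with these coefficients.

For each $x\in(\mathbf X\setminus\mathbf Z)\cup\{W\}$, split $r_x=L_x+e_x$ into independent parts, with $\operatorname{Var}L_x=(1-\delta_x)\operatorname{Var}r_x$. Add the edge $L_x\to Y$ with coefficient $\operatorname{Cov}(r_Y,r_x)/\operatorname{Var}L_x$. As the $\delta_x$ tend to zero, the variance left for $e_Y$ tends to the residual variance of $Y$ given all other observed variables, which is positive.

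For all small positive $\delta_x$ we thus obtain a Gaussian system with covariance $\Sigma$. In its graph, $S\to W$ is an edge, and $\mathbf Z\subseteq An(Y)$ instrumentalizes $S$ by Lemma 2.

With each coefficient of $L_x\to x$ normalized to one, the map from $(\Sigma,\delta)$ to the parameters is a rational bijection between open sets, with a rational inverse. Unfaithful Gaussian parameters form a null set [Spirtes et al., 2000]. By Fubini's theorem, almost every $\Sigma$ has a faithful representation of this form for every $\mathbf Z$.

Finally, the $2^p$ ratios (1) are distinct rational functions of $\Sigma$. At the covariance of $X_i=S+e_i$, $W=S+e_W$ and $Y=\sum_i2^iX_i+e_Y$, the ratio for $\mathbf Z$ equals $\sum_{X_i\notin\mathbf Z}2^i$. They therefore take distinct values almost everywhere. Equation (1) gives the matching upper bound. ∎
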